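# ON THE CONTINUITY OF SADDLE REPRESENTATIONS OF MAXIMAL MONOTONE OPERATORS: WHEN IS GRAPH CONVERGENCE A VARIATIONAL CONVERGENCE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For subdifferentials of convex functions and of saddle functions, graph convergence comes from a variational convergence of the functions. Every maximal monotone operator on a reflexive space is represented by a skew-symmetric saddle function. We ask whether these functions can be chosen to Mosco epi/hypo-converge whenever the operators converge, and we give a necessary and sufficient condition in separable reflexive spaces.

The condition holds along subsequences for 4-cyclically monotone operators. In an infinite-dimensional Hilbert space it can fail along every subsequence for 3-cyclically monotone ones. On a separable Hilbert space, we obtain a bicontinuous saddle representation of all maximal monotone operators $A$ through their augmented Yosida approximates $A_\lambda+\mu I$, provided $\lambda\mu\ge(3\sqrt2-4)/8$. This constant is sharp in infinite dimension.

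In infinite dimension, the limits for which the answer is always positive are exactly the operators with a single representative function. In the Hilbert case they form a dense $G_\delta$ set.

## 1. INTRODUCTION

By a theorem of Attouch [3], closed proper convex functions on a reflexive Banach space converge in the sense of Mosco if and only if their subdifferentials converge in graph and the additive constants are normalized. Attouch, Azé and Wets [4] extended this to closed convex-concave functions by means of the partial Legendre–Fenchel transform. They obtained a chain of equivalences between Mosco epi/hypo-convergence of saddle functions, pointwise convergence of their Moreau–Yosida approximates, and graph convergence of the associated monotone operators. For operators of these two kinds, a passage to the limit is always a statement about minimum or minimax values.

In the same period Krauss [10] showed that saddle functions reach *all* maximal monotone operators. Each such operator $A$ can be written

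$$x^*\in Ax\iff (x^*,-x^*)\in\partial K(x,x),\tag{1.1}$$

where $K$ is closed, convex-concave and skew-symmetric. The convex parents of these $K$ are the self-conjugate members of Fitzpatrick's family of representative functions [7]. It is therefore natural to try to extend the equivalences of [4] to all maximal monotone operators.

One implication is known: convergence of representative functions implies convergence of the operators (Penot and Zălinescu [14], García and Lassonde [8]). Limits of representative functions are also the basis of variational methods for homogenization and stability [9], [16]. Since $K$ is not unique, the other implication takes the following form:

$$\text{if }A_n\to A\text{ in graph, can one choose }K_n,\ K\text{ so that }K_n\xrightarrow{M-e/h}K\,?\tag{1.2}$$

When one can, we call the sequence $(A_n)$ *variational*. The closest result known to us is [8, Theorem 2.3], a converse for operators with convex graph and for epi-convergence in the norm topology. That convergence is not preserved by conjugation, and it does not settle (1.2) even for bounded linear operators.

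We answer (1.2) in separable reflexive spaces. Theorem 3.3 characterizes variational sequences by one inequality on weak limits. For linear operators, and up to subsequences, it reads

$$x_n\rightharpoonup x,\quad A_nx_n\rightharpoonup x^*\quad\Longrightarrow\quad \liminf_n\,\langle x_n,A_nx_n\rangle\ge|\langle x,x^*\rangle|.\tag{1.3}$$

Without the absolute value, (1.3) follows from graph convergence alone. The criterion has three main consequences.

- **Cycles of length four suffice, up to subsequences.** Every convergent sequence of 4-cyclically monotone operators has a variational subsequence (Theorem 4.1). In an infinite-dimensional Hilbert space, "4" cannot be replaced by "3". Even in $\mathbf R^2$, no finite order of cyclic monotonicity removes the need for subsequences (Propositions 4.2 and 4.3).

- **After augmentation, the equivalences of [4] hold for all operators.** On a separable Hilbert space, with $\lambda\mu\ge(3\sqrt2-4)/8$, one can attach to each maximal monotone $A$ a saddle representation $K^A$ of $A_\lambda+\mu I$ so that $A_n\to A$ if and only if $K^{A_n}\to K^A$. In infinite dimension this is false for smaller $\lambda\mu$ (Theorem 5.1). The map $A\mapsto K^A$ comes from a selection theorem and is not explicit.

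- **Without augmentation, they hold at a generic operator.** In infinite dimension, all sequences converging to $A$ are variational exactly when $A$ has only one representative function (Theorem 6.2). In a separable infinite-dimensional Hilbert space, these operators form a dense $G_\delta$ (Theorem 6.3).

A diagram at the end collects the results.

## 2. REPRESENTATIONS OF MONOTONE OPERATORS AND THEIR CONVERGENCE

Throughout, $X$ is a real separable reflexive Banach space, normed as in [4, (4.1)]. A Hilbert space keeps its own norm. Operators are identified with their graphs in $Z=X\times X^*$. For $z=(x,x^*)$ and $w=(y,y^*)$ put

$$\|z\|^2=\|x\|^2+\|x^*\|^2,\qquad c(z)=\langle x,x^*\rangle,\qquad z\cdot w=\langle x,y^*\rangle+\langle y,x^*\rangle .$$

Then $c(z-w)=c(z)+c(w)-z\cdot w$, and the pairing identifies $Z$ isometrically with its dual. We write

$$f^\#(w)=\sup_z\,\{z\cdot w-f(z)\},$$

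and $\Gamma_0(Z)$ denotes the set of proper l.s.c. convex functions on $Z$.

### 2.1. Representative functions

For a maximal monotone operator $A$ let

$$\varphi_A(z)=\sup_{a\in A}\{z\cdot a-c(a)\}=c(z)-\inf_{a\in A}c(z-a),\qquad \sigma_A=\varphi_A^\# .$$

Thus $\sigma_A$ is the largest l.s.c. convex function which is at most $c$ on $A$. Let $\mathcal H(A)$ be the set of $f\in\Gamma_0(Z)$ with $f\ge c$ on $Z$ and $f=c$ on $A$. By [7] and [6], $\varphi_A\in\mathcal H(A)$, it equals $c$ only on $A$, and

$$\mathcal H(A)=\{f\in\Gamma_0(Z):\ \varphi_A\le f\le\sigma_A\}.\tag{2.1}$$

In particular $\mathcal H(A)$ is stable under $f\mapsto f^\#$. Put $\delta_A=(\varphi_A-c)^{1/2}$. The following estimates are known (compare [17]).

**Lemma 2.1.** *For $z,w\in Z$,*

$$\tfrac12\operatorname{dist}(z,A)^2\le\delta_A(z)^2,\qquad -c(z-w)\le\big(\delta_A(z)+\delta_A(w)\big)^2 .\tag{2.2}$$

**Proof.** Rockafellar's surjectivity theorem [15] gives $(u,u^*)\in A$ such that $x^*-u^*$ is the image of $u-x$ under the duality map. For $a=(u,u^*)$ we have $-c(z-a)=\frac12\|z-a\|^2$, which proves the first inequality.

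For $0<\theta<1$, convexity of $\varphi_A$ and $\varphi_A\ge c$ give

$$\theta\varphi_A(z)+(1-\theta)\varphi_A(w)\ge\theta c(z)+(1-\theta)c(w)-\theta(1-\theta)c(z-w).$$

Hence $-c(z-w)\le\delta_A(z)^2/(1-\theta)+\delta_A(w)^2/\theta$. Take the infimum over $\theta$. ∎

### 2.2. Saddle representations

The partial Legendre–Fenchel transform associates with $f\in\Gamma_0(Z)$ a class $[\underline K,\overline K]$ of closed convex-concave functions on $X\times X$, and this correspondence is one-to-one [4, §2.1]. Here

$$\overline K(x,y)=\inf_{x^*}\{f(x,x^*)-\langle y,x^*\rangle\},\qquad \underline K(x,y)=\sup_{x^*}\{\langle x,x^*\rangle-f^\#(y,x^*)\}.$$

So the class is skew-symmetric, meaning $\underline K(x,y)=-\overline K(y,x)$, exactly when $f=f^\#$.

In that case $f\ge c$ by Fenchel's inequality. By [4, (6.4)], the relation $(x^*,-x^*)\in\partial K(x,x)$ means $(x^*,x)\in\partial f(x,x^*)$, that is, $f(z)=c(z)$. Consequently the *saddle representations* of $A$, the skew-symmetric classes satisfying (1.1), correspond to the self-conjugate elements of $\mathcal H(A)$.

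### 2.3. Convergence

We write $A_n\to A$ when each point of $A$ is a strong limit of points $a_n\in A_n$. For maximal monotone operators this is graph convergence. In a Hilbert space it is equivalent to pointwise strong convergence of the resolvents $(I+A_n)^{-1}$ [3, Proposition 3.60].

For functions on $Z$ set

$$\operatorname{ls}f_n(z)=\min\{\limsup_n f_n(z_n):z_n\to z\},$$

$$\operatorname{li}_wf_n(z)=\inf\{\liminf_k f_{n_k}(z_k):z_k\rightharpoonup z\}.$$

Index sequences such as $(n_k)$ are always strictly increasing. The function $\operatorname{ls}f_n$ is l.s.c., and it is convex if the $f_n$ are. Mosco convergence, written $f_n\xrightarrow{M}f$, means

$$\operatorname{ls}f_n\le f\le\operatorname{li}_wf_n .$$

We use two known facts about $f_n,f\in\Gamma_0(Z)$.

- $f_n\xrightarrow{M}f$ if and only if $f_n^\#\xrightarrow{M}f^\#$ (Mosco [13]).
- $f_n\xrightarrow{M}f$ if and only if the associated saddle functions satisfy $K_n\xrightarrow{M-e/h}K$ (extended Mosco epi/hypo-convergence). This holds if and only if all their Moreau–Yosida approximates $(K_n)_{\lambda,\mu}$ converge pointwise to $K_{\lambda,\mu}$ [4, Theorems 2.4 and 5.2].

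The next proposition is essentially known; see [8].

**Proposition 2.2.** *Let $A_n,A$ be maximal monotone and $f_n\in\mathcal H(A_n)$.*

*(a) If $A_n\to A$, then $\varphi_A\le\operatorname{li}_wf_n$ and $\operatorname{ls}f_n\le\sigma_A$.*

*(b) If $f_n\xrightarrow{M}f\in\mathcal H(A)$, then $A_n\to A$.*

**Proof.** (a) Let $a\in A$ and $a_n\in A_n$ with $a_n\to a$. The inequality $f_n(z)\ge z\cdot a_n-c(a_n)$ gives the first assertion. Since $f_n(a_n)=c(a_n)$, the l.s.c. convex function $\operatorname{ls}f_n$ is at most $c$ on $A$. This gives the second.

(b) Let $a\in A$, and choose $z_n\to a$ with $\limsup f_n(z_n)\le c(a)$. By (2.2),

$$\tfrac12\operatorname{dist}(z_n,A_n)^2\le f_n(z_n)-c(z_n)\to0.\qquad∎$$

Self-conjugacy can always be restored without losing convergence. We use the kernel average of Bauschke and Wang [5]:

$$Rf(z)=\inf_{w}\left\{\tfrac12f(z+w)+\tfrac12f^\#(z-w)+\tfrac12\|w\|^2\right\}.$$

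**Lemma 2.3.** *If $f\in\mathcal H(A)$, then $Rf$ is a self-conjugate element of $\mathcal H(A)$. If $f_n\in\mathcal H(A_n)$ and $f_n\xrightarrow{M}f$, then $Rf_n\xrightarrow{M}Rf$.*

**Proof.** Convexity of $\varphi_A$ gives $\varphi_A\le Rf\le\frac12(f+f^\#)\le\sigma_A$. Moreover

$$(Rf)^\#(z)=\sup_{z_1,z_2}\left\{\tfrac12z\cdot(z_1+z_2)-\tfrac12f(z_1)-\tfrac12f^\#(z_2)-\tfrac18\|z_1-z_2\|^2\right\}.$$

The last term is continuous, so Fenchel duality identifies this supremum with $Rf(z)$.

Now let $f_n\xrightarrow{M}f$. Recovery sequences for $f_n$ at $z+w$ and for $f_n^\#$ at $z-w$ show that $\operatorname{ls}Rf_n\le Rf$. If $z_k\rightharpoonup z$ and $w_n\to w$ is a recovery sequence for $Rf(w)$, then

$$\liminf_k Rf_{n_k}(z_k)\ge\liminf_k\,\{z_k\cdot w_{n_k}-Rf_{n_k}(w_{n_k})\}\ge z\cdot w-Rf(w).$$

The supremum over $w$ gives $\operatorname{li}_wRf_n\ge Rf$. ∎

**Definition 2.4.** *A sequence $A_n\to A$ of maximal monotone operators is variational if there are $f_n\in\mathcal H(A_n)$ which Mosco converge. It is variational along subsequences if each of its subsequences has a variational subsequence.*

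By Proposition 2.2(a), the limit of the $f_n$ belongs to $\mathcal H(A)$. By Lemma 2.3, a sequence is variational exactly when (1.2) has a positive answer.

**Comment.** For subdifferentials $\partial\phi_n$, Attouch's theorem shows that the functions $\phi_n(x)+\phi_n^*(x^*)$ converge. For the operators attached to saddle functions with convex parents $F_n$, Theorem 6.1 of [4] does the same for $F_n(x,v)+F_n^*(u^*,y^*)$. Convergent sequences of either kind are therefore variational.

## 3. A NECESSARY AND SUFFICIENT CONDITION

We begin with a form of Mosco's duality argument (see [13] and [3, Chapter 3]).

**Lemma 3.1.** *Let $A_n\to A$ and $h_n\in\mathcal H(A_n)$. Then $\operatorname{ls}h_n^\#=(\operatorname{li}_wh_n)^\#$.*

**Proof.** Put $g=\operatorname{li}_wh_n$. Fenchel's inequality gives $\operatorname{ls}h_n^\#\ge g^\#$.

For the converse, fix a convergent sequence $a_n\in A_n$. Both $h_n$ and $h_n^\#$ majorize $z\mapsto z\cdot a_n-c(a_n)$, and both equal $c(a_n)$ at $a_n$. Let $g^\#(w)<\infty$ and $r>0$. By Fenchel duality,

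$$\min_z\left\{h_n(z)-z\cdot w+\tfrac r2\|z\|^2\right\}=-\min_\eta\left\{h_n^\#(w+\eta)+\tfrac1{2r}\|\eta\|^2\right\}.$$

The minimizers on the left are bounded in $n$. Passing to weakly convergent subsequences, we see that the lower limit of the left side is at least $-g^\#(w)$. Hence the minimizers $\eta_n^r$ on the right satisfy

$$\limsup_n\left\{h_n^\#(w+\eta_n^r)+\tfrac1{2r}\|\eta_n^r\|^2\right\}\le g^\#(w).$$

Since $h_n^\#(w+\eta)\ge-C(1+\|\eta\|)$ with $C$ independent of $n$, we have $\limsup_n\|\eta_n^r\|\to0$ as $r\to0$. A diagonal choice $r=r_n\to0$ gives $\operatorname{ls}h_n^\#(w)\le g^\#(w)$. ∎

The main tool is an insertion principle. It plays for convex functions the role of the classical insertion of a continuous function between an upper and a lower semicontinuous one.

**Proposition 3.2.** *Let $p_n,p\in\Gamma_0(Z)$ satisfy $p_n\le p_n^\#$ and $\operatorname{ls}p_n\le p$. Then every $f\in\Gamma_0(Z)$ with $p\le f\le p^\#$ is the Mosco limit of functions $f_n\in\Gamma_0(Z)$ with $p_n\le f_n\le p_n^\#$.*

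**Proof.** We have $p\le f$ and $p\le f^\#$. Let $(z^i,\alpha^i)_{i\ge1}$ be dense in $\operatorname{epi}f$, and let $(w^j,\beta^j)_{j\ge1}$ be dense in $\operatorname{epi}f^\#$. Choose $z_n^i\to z^i$ and $w_n^j\to w^j$ with

$$\limsup_np_n(z_n^i)\le\alpha^i,\qquad\limsup_np_n(w_n^j)\le\beta^j .$$

Put

$$\beta_n^j=\max\{\beta^j,p_n(w_n^j)\},\qquad \ell_n^j(z)=z\cdot w_n^j-\beta_n^j .$$

Then $\beta_n^j\to\beta^j$ and $\ell_n^j\le p_n^\#$. For all $i,j$,

$$\ell_n^j(z_n^i)\to z^i\cdot w^j-\beta^j\le\alpha^i .$$

We can therefore choose integers $N_n\to\infty$ so slowly that, for $i,j\le N_n$, the number $\beta_n^j$ is finite and $\ell_n^j(z_n^i)\le\alpha^i+1/N_n$. Define

$$f_n=\max\{p_n,\ell_n^1,\dots,\ell_n^{N_n}\}.$$

Clearly $p_n\le f_n\le p_n^\#$. Since $\ell_n^j\le f_n$ for large $n$,

$$\operatorname{li}_wf_n(z)\ge\sup_j\{z\cdot w^j-\beta^j\}=f^{\#\#}(z)=f(z).$$

Finally $\limsup_nf_n(z_n^i)\le\alpha^i$ for each $i$. The epigraph of $\operatorname{ls}f_n$ is closed, so it contains $\operatorname{epi}f$. ∎

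**Theorem 3.3.** *Let $A_n\to A$ be maximal monotone operators on a separable reflexive space, and put $\sigma_n=\sigma_{A_n}$. Consider the condition*

$$z_k\rightharpoonup z,\quad w_k\rightharpoonup w\quad\Longrightarrow\quad\liminf_k\,\big[\sigma_{n_k}(z_k)+\sigma_{m_k}(w_k)\big]\ge z\cdot w.\tag{3.1}$$

*(a) The sequence is variational if and only if (3.1) holds for all index sequences $(n_k)$ and $(m_k)$.*

*(b) It is variational along subsequences if and only if (3.1) holds whenever $m_k=n_k$.*

**Proof.** Put $g=\operatorname{li}_w\sigma_n$. The condition in (a) says that $g(z)+g(w)\ge z\cdot w$ for all $z,w$, that is,

$$g^\#\le g.\tag{3.2}$$

(a) Suppose that $f_n\in\mathcal H(A_n)$ and $f_n\xrightarrow{M}f$. Both $f_n$ and $f_n^\#$ are at most $\sigma_n$. Hence $g\ge f$ and $g\ge f^\#$, and (3.1) follows from Fenchel's inequality.

Conversely, assume (3.2) and put $p=g^\#$. By Proposition 2.2(a), $g=c$ on $A$, so $p\in\Gamma_0(Z)$. Taking biconjugates in (3.2) gives $p\le g^{\#\#}=p^\#$. By Lemma 3.1, $\operatorname{ls}\varphi_{A_n}=p$. Apply Proposition 3.2 with $p_n=\varphi_{A_n}$ and $f=p$. It gives $f_n\xrightarrow{M}p$, and $f_n\in\mathcal H(A_n)$ by (2.1).

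(b) If (3.1) fails with $m_k=n_k$, pass to a subsequence along which the lower limit is a limit. By (a), no further subsequence is variational.

Conversely, assume that (3.1) holds for equal indices, and start from any subsequence. Since $Z$ is separable, we may extract a further one, not relabelled, along which $\varphi_{A_n}$ epi-converges in the norm topology [3, Theorem 2.22]. Then $p=\operatorname{ls}\varphi_{A_n}$ does not change under further extraction. We verify (3.2) for this subsequence.

Let $z_k\rightharpoonup z$ with $\sigma_{n_k}(z_k)\to\gamma<\infty$, and put $g_1=\operatorname{li}_w\sigma_{n_k}$. Our assumption gives $\gamma+g_1(w)\ge z\cdot w$ for all $w$. Applying Lemma 3.1 to both sequences, we obtain

$$\gamma\ge g_1^\#(z)=p(z)=g^\#(z).$$

Hence $g\ge g^\#$, and (a) applies. ∎

**Corollary 3.4.** *(a) If $\dim X<\infty$, every convergent sequence of maximal monotone operators is variational along subsequences.*

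*(b) A convergent sequence of maximal monotone operators with linear graphs is variational along subsequences if and only if*

$$z_k\in A_{n_k},\quad z_k\rightharpoonup z\quad\Longrightarrow\quad\liminf_kc(z_k)\ge|c(z)|.\tag{3.3}$$

**Proof.** (a) Since $\sigma_n\ge\sigma_n^\#$, we have $\sigma_{n_k}(z_k)+\sigma_{n_k}(w_k)\ge z_k\cdot w_k\to z\cdot w$.

(b) Here $\sigma_n$ equals $c$ on $A_n$ and $+\infty$ elsewhere. By Proposition 2.2(a), $\liminf c(z_k)\ge c(z)$ always holds. Taking $w_k=-z_k$ in (3.1) gives $\liminf c(z_k)\ge-c(z)$, so (3.3) is necessary.

Conversely, (3.3) implies, for $z_k,w_k\in A_{n_k}$ with weak limits $z,w$,

$$\liminf_k\,[c(z_k)+c(w_k)]=\tfrac12\liminf_k\,[c(z_k+w_k)+c(z_k-w_k)]\ge\tfrac12[c(z+w)-c(z-w)]=z\cdot w.\qquad∎$$

## 4. CYCLIC MONOTONICITY OF FINITE ORDER

An operator is *$k$-cyclically monotone* if

$$\sum_{i=1}^k\langle x_i-x_{i+1},x_i^*\rangle\ge0\qquad(x_{k+1}=x_1)$$

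for any $k$ points $(x_i,x_i^*)$ of its graph. Subdifferentials of convex functions have this property for every $k$.

**Theorem 4.1.** *Let $A_n\to A$ be maximal monotone operators on a separable reflexive space. If each $A_n$ is 4-cyclically monotone, the sequence is variational along subsequences.*

**Proof.** Let $z=(x,x^*)$, $w=(y,y^*)$, $a$ and $b$ belong to $A_n$. The cycle $z,a,w,b$ gives

$$c(z)+c(w)\ge\big[(y,x^*)\cdot a-c(a)\big]+\big[(x,y^*)\cdot b-c(b)\big].\tag{4.1}$$

The points $z$ and $w$ are not adjacent in this cycle, so the right side is a continuous affine function of $z$ plus one of $w$. We may therefore replace $c(z)$ by $\sigma_n(z)$ for arbitrary $z\in Z$, and then $c(w)$ by $\sigma_n(w)$ for arbitrary $w\in Z$. Taking the supremum over $a$ and $b$, we find

$$\sigma_n(x,x^*)+\sigma_n(y,y^*)\ge\varphi_{A_n}(y,x^*)+\varphi_{A_n}(x,y^*).$$

Now let $z_k\rightharpoonup z$ and $w_k\rightharpoonup w$. By Proposition 2.2(a),

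$$\liminf_k\,[\sigma_{n_k}(z_k)+\sigma_{n_k}(w_k)]\ge\varphi_A(y,x^*)+\varphi_A(x,y^*)\ge\langle y,x^*\rangle+\langle x,y^*\rangle=z\cdot w .$$

Theorem 3.3(b) applies. ∎

The next two propositions show that both the order four and the passage to subsequences are needed.

Let $(e_n)_{n\ge0}$ be orthonormal in a Hilbert space. For $n\ge1$ put

$$T_n^\beta x=x+\beta\langle x,e_n\rangle e_0 .\tag{4.2}$$

For $0\le\beta\le2$ these bounded linear operators are maximal monotone. They converge pointwise, hence in graph, to the identity.

**Proposition 4.2.** *If $\sqrt2<\beta\le\sqrt3$, the operators $T_n^\beta$ are 3-cyclically monotone, and no subsequence of $(T_n^\beta)$ is variational.*

**Proof.** The first assertion is a case of Asplund's criterion for linear maps [2]; we check it directly. Write $T=T_n^\beta$, $p=x_1-x_2$ and $q=x_2-x_3$. The cyclic sum is $\langle p,T(p+q)\rangle+\langle q,Tq\rangle$.

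Let $p_j,q_j$ be the coordinates along $e_j$, and put $Q_j=p_j^2+p_jq_j+q_j^2$. The cyclic sum is at least $Q_0+Q_n+\beta S$, where

$$S=p_0(p_n+q_n)+q_0q_n=\left(p_0+\frac{q_0}2\right)(p_n+q_n)+\frac{\sqrt3\,q_0}{2}\cdot\frac{q_n-p_n}{\sqrt3}.$$

By Cauchy–Schwarz, $|S|\le\frac2{\sqrt3}\sqrt{Q_0Q_n}\le(Q_0+Q_n)/\sqrt3$. So the sum is nonnegative.

Next, $z_n=(e_n-\frac\beta2e_0,\ e_n+\frac\beta2e_0)$ belongs to $T_n^\beta$, and $c(z_n)=1-\beta^2/4$. Its weak limit $z$ has $c(z)=-\beta^2/4$. Since $\beta^2>2$, condition (3.3) fails along every subsequence. ∎

**Proposition 4.3.** *For every $k\ge2$ there is a convergent sequence of maximal monotone, $k$-cyclically monotone operators on $\mathbf R^2$ which is not variational.*

**Proof.** *Step 1: a perturbed subdifferential.* For $p=(p_1,p_2)$ let

$$\Phi(p)=\max\{|p_2|,\ 3p_1-2,\ \tfrac12|p|^2\}.$$

Put $r=1/50$. On the open disc $D$ with centre $(\frac12,0)$ and radius $2r$ we have $\Phi=\frac12|p|^2$. Let $\rho\ge0$ be smooth, positive at the centre, and supported in the concentric disc of radius $r$. Define

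$$B_1=\partial\Phi+\varepsilon(\rho,0).$$

We claim that $B_1$ is $k$-cyclically monotone for small $\varepsilon>0$. Take a cycle $p^1,\dots,p^k$ with $\xi^i\in\partial\Phi(p^i)$, and put $S^2=\sum_{p^i\in D}|p^{i+1}-p^i|^2$. Since $\Phi\ge\frac12|\cdot|^2$, with equality on $D$,

$$\sum_i\langle p^i-p^{i+1},\xi^i\rangle=\sum_i\big[\Phi(p^{i+1})-\Phi(p^i)-\langle p^{i+1}-p^i,\xi^i\rangle\big]\ge\tfrac12S^2 .$$

The perturbation adds $\varepsilon\Sigma$, where $\Sigma=\sum_i\rho(p^i)(p_1^i-p_1^{i+1})$. There are two cases.

- If $S\ge r/k$, then $|\Sigma|\le k\|\rho\|_\infty S\le k^2\|\rho\|_\infty S^2/r$.
- If $S<r/k$ and $\Sigma\ne0$, some $p^j$ lies in the support of $\rho$. Following the cycle from $p^j$, all vertices stay in $D$ and within $kS$ of $p^j$. Subtracting $\rho(p^j)$ from each coefficient gives $|\Sigma|\le k^2\operatorname{Lip}(\rho)S^2$.

This proves the claim. Take also $\varepsilon\operatorname{Lip}(\rho)<1$. Then $p\mapsto(I+\partial\Phi)^{-1}(\xi-\varepsilon(\rho(p),0))$ is a contraction for each $\xi$. Hence $I+B_1$ is onto, and $B_1$ is maximal monotone.

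*Step 2: a subdifferential with the same trace.* Put

$$\phi(x)=\Phi(x,0)+\varepsilon\int_0^x\rho(s,0)\,ds .$$

The first components of $B_1(x,0)$ depend monotonically on $x$, so $\phi$ is convex and these components form $\partial\phi(x)$. We have $\min\phi=\phi(0)=0$, $\phi'(1)=3$ and $\phi(1)=1+m$, where $0<m<1$ for small $\varepsilon$. Let $B_2=\partial\Psi$, with

$$\Psi(p)=\max\{\phi(p_1),\ \phi(1)+3(p_1-1)+(2-m)|p_2|\}.$$

Then $\Psi(\cdot,0)=\phi$, so the first components of $B_2(x,0)$ also form $\partial\phi(x)$. Both $B_1$ and $B_2$ contain $(0,0)$, and

$$(0,\pm1)\in B_1(1,\pm1),\qquad(3,\pm(2-m))\in B_2(0,\pm1).\tag{4.3}$$

*Step 3: rescaling.* Let $\Lambda_n=\operatorname{diag}(1,1/n)$. Put $A_n=\Lambda_nB_1\Lambda_n$ for odd $n$, and $A_n=\Lambda_nB_2\Lambda_n$ for even $n$. These operators are maximal monotone and $k$-cyclically monotone. Let $A(p)=\partial\phi(p_1)\times\{0\}$.

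For each $\xi$, the points $(I+A_n)^{-1}\xi$ are bounded. The $B_i$ are locally bounded and have closed graphs, so every cluster point $p$ satisfies $\xi-p\in A(p)$. Hence $A_n\to A$.

By (4.3), for odd $n$ the operator $A_n$ contains the two points $((1,\pm n),(0,\pm1/n))$, at which $c=1$. Their midpoint $z=((1,0),(0,0))$ therefore has $\sigma_n(z)\le1$. In the same way, for even $n$ the point $w=((0,0),(3,0))$ has $\sigma_n(w)\le2-m$. Since $z\cdot w=3$, condition (3.1) fails. ∎

**Comment.** Already on $\mathbf R^2$, no rule $A\mapsto f_A\in\mathcal H(A)$ is continuous for graph convergence and Mosco convergence. This applies in particular to $\varphi_A$ and $\sigma_A$.

## 5. AUGMENTED YOSIDA APPROXIMATES: A BICONTINUOUS REPRESENTATION OF ALL MAXIMAL MONOTONE OPERATORS

In this section $X=H$ is a separable Hilbert space. Let $\mathcal M$ be the set of maximal monotone operators on $H$, with the metrizable topology of graph convergence. The Yosida approximate of $A\in\mathcal M$ is $A_\lambda=\lambda^{-1}(I-(I+\lambda A)^{-1})$.

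**Theorem 5.1.** *Let $\lambda,\mu>0$.*

*(a) If $\lambda\mu\ge(3\sqrt2-4)/8$, one can assign to each $A\in\mathcal M$ a saddle representation $K^A$ of $A_\lambda+\mu I$ so that, for all $A_n,A\in\mathcal M$,*

$$A_n\to A\iff K^{A_n}\xrightarrow{M-e/h}K^A .$$

*(b) If $\lambda\mu<(3\sqrt2-4)/8$ and $\dim H=\infty$, there is a convergent sequence of bounded linear operators $A_n\in\mathcal M$ such that no subsequence of $\big((A_n)_\lambda+\mu I\big)$ is variational.*

**Proof.** *Step 1: a change of variables.* Put

$$t=\lambda\mu,\qquad\kappa=(\sqrt t+\sqrt{1+t})^2,\qquad\gamma=\frac{\mu}{\sqrt{t(1+t)}}=\frac{4\mu}{\kappa-\kappa^{-1}} .$$

Since $\kappa+\kappa^{-1}=2+4t$, the hypothesis of (a) is equivalent to $\kappa^2\ge2$.

The graph of $A_\lambda+\mu I$ is $V(A)$, where $V$ is the linear automorphism

$$V(a,a^*)=\big(a+\lambda a^*,\ \mu a+(1+t)a^*\big).$$

In particular, $A_n\to A$ if and only if $V(A_n)\to V(A)$. Put $q_\pm(a,a^*)=\mu\|a\mp a^*/\gamma\|^2$. Expanding the products gives

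$$c(V\zeta)=q_+(\zeta)+\kappa\,c(\zeta)=q_-(\zeta)+\kappa^{-1}c(\zeta).\tag{5.1}$$

*Step 2: proof of (b).* Take $A_n=\gamma T_n^2$, with the notation (4.2). It contains $\zeta_n=(e_n-e_0,\gamma(e_n+e_0))$, which converges weakly to $\zeta=(-e_0,\gamma e_0)$. By (5.1),

$$c(V\zeta_n)=4\mu,\qquad c(V\zeta)=-\frac\gamma\kappa=-\frac{4\mu}{\kappa^2-1}.$$

If $\kappa^2<2$, condition (3.3) fails along every subsequence.

*Step 3: two semicontinuous bounds.* From now on $\kappa^2\ge2$. Define $g_A$ by

$$g_A(V\zeta)=q_+(\zeta)+\kappa\varphi_A(\zeta)=c(V\zeta)+\kappa\,\delta_A(\zeta)^2 .$$

The first expression shows that $g_A\in\Gamma_0(Z)$, and the second that $g_A\in\mathcal H(V(A))$.

Let $z=V\zeta$ and $w=V\omega$ belong to the domain of $g_A$. By (5.1) and (2.2),

$$c(z-w)\ge\kappa^{-1}c(\zeta-\omega)\ge-2\kappa^{-1}\big(\delta_A(\zeta)^2+\delta_A(\omega)^2\big).$$

Consequently

$$g_A(z)+g_A(w)-z\cdot w\ge(\kappa-2\kappa^{-1})\big(\delta_A(\zeta)^2+\delta_A(\omega)^2\big)\ge0 .$$

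Thus $p_A=g_A^\#$ satisfies $p_A\le p_A^\#=g_A$.

If $A_n\to A$, Proposition 2.2(a) and the weak lower semicontinuity of $q_+$ give $\operatorname{li}_wg_{A_n}\ge g_A$. By Lemma 3.1, $\operatorname{ls}p_{A_n}\le p_A$. Now put

$$\mathcal S(A)=\{f\in\Gamma_0(Z):p_A\le f\le g_A\}.$$

This is a nonempty subset of $\mathcal H(V(A))$. Proposition 3.2 shows that

$$\text{if }A_n\to A\text{, each }f\in\mathcal S(A)\text{ is a Mosco limit of functions }f_n\in\mathcal S(A_n).\tag{5.2}$$

*Step 4: selection.* For $f\in\Gamma_0(Z)$ let

$$ef(z)=\min_w\{f(w)+\tfrac12\|z-w\|^2\}.$$

We use three standard properties of these envelopes.

1. They are exactly the continuous convex functions $h$ such that $\frac12\|\cdot\|^2-h$ is convex, and their gradients are 1-Lipschitz [12].
2. $f\le f'$ if and only if $ef\le ef'$. This follows by conjugation.
3. $f_n\xrightarrow{M}f$ if and only if $ef_n\to ef$ and $\nabla ef_n\to\nabla ef$ pointwise, the gradients in norm [3, Theorems 3.26 and 3.66].

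Choose $(\zeta_j)_{j\ge1}$ dense in $Z$, and define

$$Ef=\left(\frac{2^{-j}}{1+\|\zeta_j\|^2}\,\big(ef(\zeta_j),\nabla ef(\zeta_j)\big)\right)_{j\ge1}\in\ell^1(\mathbf R\times Z).$$

The map $E$ is injective. By property 1, its first coordinate controls the size of all the others. Dominated convergence and property 3 then show that $Ef_n\to Ef$ in norm if and only if $f_n\xrightarrow{M}f$.

By property 1, the range of $E$ is convex. It is also closed. Indeed, if $Ef_n$ converges, then $ef_n$ and $\nabla ef_n$ converge at every point. The limit of $ef_n$ is again an envelope, and the limit of the gradients is its gradient.

By property 2, $E\mathcal S(A)$ is the part of this range defined by the inequalities

$$ep_A(\zeta_j)\le ef(\zeta_j)\le eg_A(\zeta_j),\qquad j\ge1 .$$

So $A\mapsto E\mathcal S(A)$ has nonempty closed convex values in a Banach space. By (5.2), it is lower semicontinuous on the metric space $\mathcal M$. Michael's theorem [11, Theorem 3.2″] gives a continuous selection $A\mapsto Ef_A$.

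Let $K^A$ be the saddle function with convex parent $Rf_A$. By Lemma 2.3, it is a saddle representation of $V(A)$ which depends continuously on $A$. Conversely, if $K^{A_n}$ converges to $K^A$, Proposition 2.2(b) gives $V(A_n)\to V(A)$, and hence $A_n\to A$. ∎

**Comments**

(1) The choice $\lambda=\mu=1$ is admissible. By [4, Theorem 5.2], graph convergence of arbitrary maximal monotone operators on $H$ is thus equivalent to pointwise convergence of the minimax values defining the Moreau–Yosida approximates of $K^{A_n}$.

(2) Put $\alpha=\mu$ and $\beta=\mu+1/\lambda$. The operators $A_\lambda+\mu I$ are exactly the maps $B:H\to H$ such that

$$\langle Bx-By-\alpha(x-y),\ \beta(x-y)-(Bx-By)\rangle\ge0\quad\text{for all }x,y.$$

In infinite dimension, this class therefore admits a bicontinuous saddle representation if and only if $\beta/\alpha\le17+12\sqrt2$.

## 6. THE LIMITS AT WHICH EVERY CONVERGENT SEQUENCE IS VARIATIONAL

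We return to a separable reflexive space $X$, now of infinite dimension, and impose no condition on the approximating operators.

**Lemma 6.1.** *Let $A$ be maximal monotone and $z,w\in\operatorname{dom}\varphi_A$. There are maximal monotone operators $A_n\to A$ and vectors $\epsilon_n\rightharpoonup0$ in $Z$ such that*

$$z_n=z+\delta_A(z)\epsilon_n\in A_n,\qquad w_n=w-\delta_A(w)\epsilon_n\in A_n,$$

*with $c(z_n)=\varphi_A(z)$ and $c(w_n)=\varphi_A(w)$.*

**Proof.** Let $(a_j)$ be dense in $A$ and $(\zeta_j)$ dense in $Z$. Let $E_n\subset X$ and $F_n\subset X^*$ be spanned by the components of $z$, $w$, $a_j$ and $\zeta_j$ for $j\le n$.

Choose a finite set $N$ in the unit ball of $X^*$ with $\max_{y^*\in N}|\langle y,y^*\rangle|\ge\frac12\|y\|$ for $y\in E_n$. Choose a unit vector $u_n$ annihilated by $N$ and by $F_n$. For $y\in E_n$ we have $\|y\|\le2\|u_n-y\|$, and therefore $1\le3\|u_n-y\|$. By the Hahn–Banach theorem there is $u_n^*$ which vanishes on $E_n$ and satisfies $\langle u_n,u_n^*\rangle=1$ and $\|u_n^*\|\le3$.

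Put $\epsilon_n=(u_n,u_n^*)$. Then $c(\epsilon_n)=1$, and $\epsilon_n\cdot\zeta=0$ for $\zeta\in E_n\times F_n$. In particular $\epsilon_n\rightharpoonup0$, and $c(z_n)$, $c(w_n)$ have the stated values.

For $j\le n$, the definition of $\delta_A$ gives

$$c(z_n-a_j)=c(z-a_j)+\delta_A(z)^2\ge0,$$

and likewise for $w_n$. By (2.2),

$$c(z_n-w_n)=c(z-w)+(\delta_A(z)+\delta_A(w))^2\ge0 .$$

Hence $\{a_1,\dots,a_n,z_n,w_n\}$ is monotone. Let $A_n$ be a maximal monotone extension. It contains $a_j$ whenever $n\ge j$, so $A_n\to A$. ∎

**Theorem 6.2.** *Let $X$ be separable, reflexive and infinite-dimensional. For a maximal monotone operator $A$, the following are equivalent.*

*(i) $\varphi_A=\sigma_A$, that is, $\mathcal H(A)$ has a single element.*

*(ii) Whenever $A_n\to A$, every choice of $f_n\in\mathcal H(A_n)$ Mosco converges to $\varphi_A$.*

*(iii) Every sequence $A_n\to A$ has a variational subsequence.*

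**Proof.** Proposition 2.2(a) gives (i) ⇒ (ii), and (ii) ⇒ (iii) is clear.

Assume (iii), and let $z,w\in\operatorname{dom}\varphi_A$. Apply (3.1) to a variational subsequence of the sequence in Lemma 6.1. It gives

$$\varphi_A(z)+\varphi_A(w)\ge z\cdot w .$$

Therefore $\varphi_A\ge\varphi_A^\#=\sigma_A$. ∎

**Comment.** The duality map $J$ does not satisfy (i). Indeed $\varphi_J(x,0)\le\|x\|^2/4$, whereas $\frac12\|\cdot\|^2$ belongs to $\mathcal H(J)$. With Corollary 3.4(a), this shows that all convergent sequences on $X$ are variational along subsequences if and only if $\dim X<\infty$.

Operators satisfying (i) are studied by Armeniakos and Daniilidis [1], who show that the subdifferentials among them are very special. Among all maximal monotone operators on an infinite-dimensional Hilbert space, property (i) is nevertheless typical.

**Theorem 6.3.** *If $H$ is a separable infinite-dimensional Hilbert space, the operators satisfying the conditions of Theorem 6.2 form a dense $G_\delta$ subset of $\mathcal M$.*

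**Proof.** The map $A\mapsto2(I+A)^{-1}-I$ identifies $\mathcal M$ with the nonexpansive self-maps of $H$ under pointwise convergence. Restriction to a countable dense set identifies these with a closed subset of $H^{\mathbf N}$. So $\mathcal M$ is a Baire space.

Let $(\zeta_j)$ be dense in $Z$, and put $b_j(A)=e\sigma_A(\zeta_j)$. By Proposition 2.2(a), each $b_j$ is a real-valued upper semicontinuous function on $\mathcal M$. The set $\mathcal U$ of common continuity points of the $b_j$ is therefore a dense $G_\delta$. We show that it is the set defined by (i).

If $A$ satisfies (i) and $A_n\to A$, then $\sigma_{A_n}\xrightarrow{M}\sigma_A$. Hence $b_j(A_n)\to b_j(A)$ for every $j$, and $A\in\mathcal U$.

Conversely, let $A\in\mathcal U$ and $z\in\operatorname{dom}\varphi_A$. Apply Lemma 6.1 with $w=z$. Since $z$ is the midpoint of $z_n$ and $w_n$, we have $\sigma_{A_n}(z)\le\varphi_A(z)$. Therefore

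$$e\sigma_A(\zeta_j)=\lim_nb_j(A_n)\le\varphi_A(z)+\tfrac12\|z-\zeta_j\|^2 .$$

Taking the infimum over $z$ gives $e\sigma_A\le e\varphi_A$ on a dense set, hence everywhere. Thus $\sigma_A\le\varphi_A$. ∎

The following diagram shows how the equivalences of [4] extend. Here $K_n,K$ are saddle representations of $A_n,A$, with convex parents $f_n,f$.

$$\begin{array}{ccccc}
f_n\xrightarrow{M}f&\iff&K_n\xrightarrow{M-e/h}K&\iff&(K_n)_{\lambda,\mu}\to K_{\lambda,\mu}\ \text{pointwise, for all }\lambda,\mu>0\\[6pt]
&&\text{always}\ \Big\Downarrow\quad\Big\Uparrow\ \text{for some choice, iff (3.1)}&&\\[6pt]
&&A_n\to A\ \text{in graph}&&
\end{array}$$

The upward arrow behaves as follows.

| Operators | Upward arrow | Reference |
|---|---|---|
| Subdifferentials of convex or saddle functions | holds | [3], [4] |
| $A_\lambda+\mu I$ on a separable Hilbert space, $\lambda\mu\ge(3\sqrt2-4)/8$ | holds, with a choice depending only on the operator | Theorem 5.1 |
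| Limit with a single representative function | holds for every choice | Theorem 6.2 |
| 4-cyclically monotone, or $\dim X<\infty$ | holds along subsequences; can fail for the whole sequence | Theorem 4.1, Corollary 3.4, Proposition 4.3 |
| 3-cyclically monotone, on an infinite-dimensional Hilbert space | can fail along every subsequence | Proposition 4.2 |

## REFERENCES

[1] S. ARMENIAKOS, A. DANIILIDIS, *Characterizing maximal monotone operators with unique representation*, arXiv:2510.09368 (2025).

[2] E. ASPLUND, *A monotone convergence theorem for sequences of nonlinear mappings*, Proc. Sympos. Pure Math., 18, Part 1 (1970), 1–9.

[3] H. ATTOUCH, **Variational convergence for functions and operators**, Pitman (1984).

[4] H. ATTOUCH, D. AZÉ, R. WETS, *On continuity properties of the partial Legendre–Fenchel transform: convergence of sequences of augmented Lagrangian functions, Moreau–Yosida approximates and subdifferential operators*, in **Fermat Days 85: Mathematics for Optimization**, J.-B. Hiriart-Urruty (ed.), North-Holland (1986), 1–42.

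[5] H.H. BAUSCHKE, X. WANG, *The kernel average for two convex functions and its application to the extension and representation of monotone operators*, Trans. Amer. Math. Soc., 361 (2009), 5947–5965.

[6] R.S. BURACHIK, B.F. SVAITER, *Maximal monotone operators, convex functions and a special family of enlargements*, Set-Valued Anal., 10 (2002), 297–316.

[7] S. FITZPATRICK, *Representing monotone operators by convex functions*, Proc. Centre Math. Anal. Austral. Nat. Univ., 20 (1988), 59–65.

[8] Y. GARCÍA, M. LASSONDE, *Limits of maximal monotone operators driven by their representative functions*, arXiv:1712.08931 (2017).

[9] N. GHOUSSOUB, A. MOAMENI, R. ZÁRATE SÁIZ, *A variational approach to the homogenization of maximal monotone vector fields via self-duality*, Adv. Nonlinear Stud., 11 (2011), 323–360.

[10] E. KRAUSS, *A representation of arbitrary maximal monotone operators via subgradients of skew-symmetric saddle functions*, Nonlinear Anal., 9 (1985), 1381–1399.

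[11] E. MICHAEL, *Continuous selections. I*, Ann. of Math., 63 (1956), 361–382.

[12] J.J. MOREAU, *Proximité et dualité dans un espace hilbertien*, Bull. Soc. Math. France, 93 (1965), 273–299.

[13] U. MOSCO, *On the continuity of the Young–Fenchel transform*, J. Math. Anal. Appl., 35 (1971), 518–535.

[14] J.-P. PENOT, C. ZĂLINESCU, *On the convergence of maximal monotone operators*, Proc. Amer. Math. Soc., 134 (2006), 1937–1946.

[15] R.T. ROCKAFELLAR, *On the maximality of sums of nonlinear monotone operators*, Trans. Amer. Math. Soc., 149 (1970), 75–88.

[16] A. VISINTIN, *Variational formulation and structural stability of monotone equations*, Calc. Var. Partial Differential Equations, 47 (2013), 273–317.

[17] M.D. VOISEI, C. ZĂLINESCU, *Strongly-representable monotone operators*, J. Convex Anal., 16 (2009), 1011–1033.
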